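# The Best Constant in a Finite-Sample Error Bound for the Deferred Life Annuity Estimator under Independent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The actuarial present value of a deferred life annuity is estimated by the Kaplan–Meier method from $N$ i.i.d. lifetimes under independent, identically distributed right censoring. Both distributions are arbitrary, provided that the entry age is reached with positive probability and the asymptotic variance $\sigma^2$ is finite. We prove that for every $N$ the root mean squared error is at most $(c_N\sigma^2/N)^{1/2}+3\tau_N$. Here $\tau_N$ is the root mean square of the actuarial value of the payments due from the last observation onward. The constants $c_N$ are explicit and increase to $1.295\ldots$ None of them can be lowered, even if 3 is replaced by a larger number. The mean squared overestimation is at most $c_N\sigma^2/N$, with no remainder.

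**Keywords:** deferred life annuity; Kaplan–Meier estimator; mean squared error; best constant.

Consider a person of age $x$ whose lifetime $X$ has survival function $S$, with $S(x)>0$, and put $p(t)=S(x+t)/S(x)$. At force of interest $\delta>0$, the continuous life annuity deferred by $r$ years has the value

$$a=\int_{[0,\infty)}p(t)\,W(dt),\qquad W(dt)=e^{-\delta t}I(t\ge r)\,dt. \tag{1}$$

Our upper bounds hold for any nonnegative measure $W$ with $a<\infty$. They therefore also cover discrete and temporary annuities, life expectancy, and $p(t)$ itself.

Gubina and Koshkin [1] obtained the principal term of the mean squared error (MSE) of the empirical annuity estimator for complete data. For such data, conditioning on the number of survivors gives exact moments, as in G. Yang's work on life expectancy [2]. Under censoring, Gill [3] and Stute [4] established normal limits under tail conditions.

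For finite censored samples, Chen, Hollander and Langberg [5] computed the moments of the Kaplan–Meier estimator under proportional hazards and compared its exact and asymptotic variances. Wellner [6] derived an approximate variance from a Poisson limit under heavy censoring. These are the works closest to ours. General moment formulas appear in [7], mean square inequalities in [8], and concentration bounds involving Greenwood's variance in [9].

We ask by what factor the MSE can exceed its principal term $\sigma^2/N$, apart from the error caused by payments beyond the data. We find the best factor for every $N$, over all lifetime and censoring distributions, and also its best dependence on the probability of being at risk. To our knowledge, neither was known. The factor is always below $1.3$, and the worst case is the complete-data model of [1], in which all losses occur before age $x$.

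## 1. Construction of the Estimator for Censored Lifetimes

Let $(X_i,C_i)$, $i\le N$, be independent copies of $(X,C)$, where the censoring age $C\le\infty$ is independent of $X$. We observe $Z_i=X_i\wedge C_i$ and $\Delta_i=I(X_i\le C_i)$. For $t\ge0$ put

$$g(t)=S(x)\,\mathsf P(C>x+t),\qquad h(t)=p(t)g(t),\qquad F=1-p .$$

The pair $((Z_i-x)_+,\Delta_iI(Z_i>x))$ is distributed as a lifetime with survival function $p$, independently censored by a variable with survival function $g$. We work in this model, so persons who leave by age $x$ count as lost at time 0.

Let $T=\max_i(Z_i-x)_+$. For $t>0$ let $Y(t)=\#\{i:Z_i\ge x+t\}$, and let $d(t)$ be the number of deaths observed at age $x+t$. Define

$$P_N(t)=\prod_{0<u\le t\wedge T}\Bigl(1-\frac{d(u)}{Y(u)}\Bigr),\qquad a_N=\int_{[0,T)}P_N(t)\,W(dt). \tag{2}$$

Thus the survival curve is set to zero from the last observation onward, following Efron [10]. For $C=\infty$, (2) is the empirical plug-in estimator, with $0/0=0$.

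Put $\nu(dt)=p(t)W(dt)$ and $A(t)=\nu[t,\infty)$. On $J=\{t>0:p(t)g(t-)>0\}$ define the measure $dV=dF(t)/(p(t)h(t-))$. The asymptotic variance and the tail term are

$$\sigma^2=\int_JA^2\,dV,\qquad \tau_N^2=\mathsf EA(T)^2=\iint\bigl(1-h(u\wedge t)\bigr)^N\nu(du)\,\nu(dt).$$

We write $\|\zeta\|=(\mathsf E\zeta^2)^{1/2}$.

**Theorem 1** ([11, Ch. 3], [12, Chs. 2–3]). *Let $d\Lambda=dF/p(t-)$. In the filtration of the observations, $M(t)=\sum_{u\le t}d(u)-\int_0^tY\,d\Lambda$ is a square integrable martingale with $\langle M\rangle=\int Y(1-\Delta\Lambda)\,d\Lambda$. If $p(t)>0$, then*

$$\frac{P_N(t\wedge T)}{p(t\wedge T)}=1-\int_{(0,t]}\frac{P_N(u-)}{p(u)}\,\frac{I(Y(u)>0)}{Y(u)}\,dM(u).$$

Define $Q(t)$ for all $t\ge0$ by the right side, with the integral restricted to $J$. Then $Q$ is nonnegative, has finite variation, and is constant from $T$ on. If $T$ is a terminal atom of $F$, then $Q(T)=Q(T-)$ and $A(T)=0$.

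By Theorem 1, for a bounded nonrandom $B$ with $\int_J B^2dV<\infty$, the process $\int B\,dQ$ is a centred $L^2$-bounded martingale, and

$$\mathsf E\Bigl(\int B\,dQ\Bigr)^2=\frac1N\int_JB^2\rho_N\,dV,\qquad \rho_N(t)=\frac{Ng(t-)}{p(t-)}\,\mathsf E\Bigl[\frac{P_N(t-)^2}{Y(t)};\,Y(t)>0\Bigr]. \tag{3}$$

Fubini's theorem gives $\int A\,dQ=\int(Q-1)\,d\nu$. Hence

$$a_N-a=\xi-R,\qquad \xi=\int A\,dQ,\qquad R=Q(T)A(T)\ge0. \tag{4}$$

The main task is to find the largest possible value of $\rho_N$.

## 2. An Extremal Problem for Binomial Thinning

Let $K_{k,s}$ be binomial with parameters $k$ and $s$. Put

$$m_k(s)=\mathsf E[K_{k,s}^{-1};K_{k,s}>0],\qquad c_N(\eta)=\max_{\eta\le s\le1}Ns\,m_N(s),\qquad c_N=c_N(0).$$

For example, $c_1=1$, $c_2=256/243$ and $c_3=567/512$.

**Lemma 1.** *For $0<\eta\le1$ we have $1\le c_N(\eta)\le1+3/(N\eta)$. The constants $c_N$ increase to*

$$c=\max_{\lambda>0}f(\lambda),\qquad f(\lambda)=\lambda e^{-\lambda}\sum_{j\ge1}\frac{\lambda^j}{j\cdot j!},$$

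*and $1.295<c<1.296$.*

*Proof.* Taking $s=1$ gives the lower bound. For the upper bound use $1/j\le1/(j+1)+3/((j+1)(j+2))$. The expectations of the two terms at $j=K_{N,s}$ are at most $1/(Ns)$ and $3/(Ns)^2$.

With $q=1-s$, conditioning on the last trial gives

$$m_{N+1}=qm_N+\frac{1-q^{N+1}}{N+1},\qquad sm_N'=N(m_N-m_{N-1}).$$

Let $N\ge2$. The derivative of $sm_N$ is $(N+1)m_N-Nm_{N-1}$. It is negative at $s=1$, so it vanishes at a maximizer $s_N$. At $s=s_N$ the recurrence then yields $(N+1)m_{N+1}=Nm_N+sq^N$. Thus $c_{N+1}>c_N$.

Since $1<c_2\le1+3/(Ns_N)$, the sequence $Ns_N$ is bounded. The Poisson limit theorem gives $c_N\to c$.

Finally, $f'=1-e^{-\lambda}-(1-1/\lambda)f$ is positive for $\lambda\le1$. For $\lambda>1$ it has the sign of $f_1-f$, where $f_1=\lambda(1-e^{-\lambda})/(\lambda-1)$ has negative derivative. So $f_1-f$ changes sign only at the maximizer, and $f(\lambda)\le c\le f_1(\lambda)$ whenever $f(\lambda)<f_1(\lambda)$. At $\lambda=4.16$ these two values are $1.2952\ldots$ and $1.2959\ldots$ ∎

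For $0<s\le1$ define matrices acting on functions on $\{1,\dots,N\}$ by

$$(D_s\phi)(k)=\mathsf E\,\phi(1+K_{k-1,s}),\qquad (L_s\phi)(k)=ks\,\mathsf E\Bigl[\frac{\phi(K_{k,s})}{K_{k,s}};K_{k,s}>0\Bigr].$$

They will describe deaths and losses, respectively. Note that $D_s\mathbf 1=\mathbf 1$ and $(L_s\mathbf 1)(k)=ks\,m_k(s)$.

Successive binomial thinnings multiply their parameters. Hence $D_{e^{-u}}=e^{u\mathcal D}$ and $L_{e^{-u}}=e^{u\mathcal L}$, where

$$\mathcal D\phi(k)=(k-1)\bigl(\phi(k-1)-\phi(k)\bigr),\qquad \mathcal L=\mathcal D+\mathcal B-2,\qquad \mathcal B\phi(k)=\frac{2k-1}{k-1}\,\phi(k-1),$$

and $\mathcal D\phi(1)=\mathcal B\phi(1)=0$. Direct multiplication gives

$$(\mathcal D\mathcal B-\mathcal B\mathcal D)\phi(k)=\Bigl(2+\frac1{k-1}+\frac1{k-2}\Bigr)\phi(k-2)-\mathcal B\phi(k),$$

where the first term is absent for $k\le2$. Its coefficient is less than $\frac12(2+\frac1{k-1})(2+\frac1{k-2})$. Therefore, componentwise,

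$$(\mathcal L\mathcal B-\mathcal B\mathcal L)\phi\le\tfrac12\mathcal B(\mathcal B-2)\phi\qquad\text{for }\phi\ge0. \tag{5}$$

**Lemma 2.** *Let $0<s\le1$ and $\psi=(\mathcal B-2)L_s\mathbf 1$. Then $\psi(1)<0$, and $\psi(k)\ge0$ implies $\psi(k+1)\ge0$.*

*Proof.* We have $\psi(k)=s[(2k-1)m_{k-1}-2km_k]$, with $m_0=0$. So $\psi(1)<0$. If $s=1$, then $\psi(k)=1/(k-1)$ for $k\ge2$.

Let $s<1$ and $\alpha_k=k/(2k-1)$. Then $\psi(k)$ has the sign of $k(m_{k-1}-m_k)-\alpha_km_k$. For any $\phi$,

$$k\,\mathsf E[\phi(K_{k-1,s})-\phi(K_{k,s})]=\mathsf E\bigl[K_{k,s}\bigl(\phi(K_{k,s}-1)-\phi(K_{k,s})\bigr)\bigr].$$

Apply this with $\phi(j)=1/j$, $\phi(0)=0$, and divide by $\mathsf P(K_{k,s}=1)$. It follows that $\psi(k)$ has the sign of

$$-1-\alpha_k+\sum_{j\ge2}\Bigl(\frac1{j-1}-\frac{\alpha_k}j\Bigr)\frac1j\binom{k-1}{j-1}\Bigl(\frac s{1-s}\Bigr)^{j-1}.$$

This expression increases in $k$, because $\alpha_k\le1$ and $\alpha_k$ decreases. ∎

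**Lemma 3.** *Let $\pi$ be the $N$th row of a nonempty product of matrices $D_s$, $L_s$ with parameters in $(0,1)$. Its entries are positive. With $\pi(N+1)=0$, the numbers*

$$\theta_k=\frac{2k+1}{k}\,\frac{\pi(k+1)}{\pi(k)},\qquad 1\le k\le N,$$

*are strictly decreasing.*

*Proof.* Every factor has positive entries on and below the diagonal, which gives positivity. We claim that $n_k=k\cdot k!\,\pi(k)$ is log-concave.

For a positive concave sequence $y$, put $(H_yn)_k=y_kn_{k+1}$. Expanding the binomial probabilities shows that right multiplication of a row acts on $n$ as follows:

$$L_s:\ n_k\mapsto s^{k+1}\bigl(e^{(1-s)H_y}n\bigr)_k,\quad y_k=1;$$

$$D_s:\ n_k\mapsto s^{k-1}\bigl(e^{(1-s)H_y}n\bigr)_k,\quad y_k=\frac{k^2}{(k+1)^2}.$$

Both sequences $y$ are concave on $k\ge1$.

Let $n$ be log-concave with support $\{j,\dots,N\}$, and put $\tilde n=n+\varepsilon H_yn$ with $\varepsilon>0$. The support of $\tilde n$ has the same form, and

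$$\begin{aligned}\tilde n_{k+1}^2-\tilde n_k\tilde n_{k+2}={}&\bigl[n_{k+1}^2-n_kn_{k+2}\bigr]+\varepsilon\bigl[(2y_{k+1}-y_k)n_{k+1}n_{k+2}-y_{k+2}n_kn_{k+3}\bigr]\\&+\varepsilon^2\bigl[y_{k+1}^2n_{k+2}^2-y_ky_{k+2}n_{k+1}n_{k+3}\bigr].\end{aligned}$$

Each bracket is nonnegative, since $n_kn_{k+3}\le n_{k+1}n_{k+2}$, $y_{k+2}\le2y_{k+1}-y_k$ and $y_ky_{k+2}\le y_{k+1}^2$.

Thus $e^{qH_y}=\lim_l(1+qH_y/l)^l$ preserves log-concavity of such sequences, and so does multiplication by $s^k$. Starting from the unit row at $N$ proves the claim. The lemma follows from

$$\theta_k=\frac{2k+1}{(k+1)^2}\,\frac{n_{k+1}}{n_k}.\qquad∎$$

**Theorem 2.** *Let each of $O_1,\dots,O_n$ be a matrix $D_s$ or $L_s$, and let the product of their parameters be at least $\eta>0$. Then*

$$(O_1\cdots O_n\mathbf 1)(N)\le c_N(\eta).$$

*Proof.* We use a switching function, a standard device of optimal control [13]. Consider all products of at most $n$ factors that satisfy the constraint. By compactness the largest value is attained. Choose a maximizer with the fewest factors.

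Its parameters lie in $(0,1)$, and adjacent factors have different types. Its last factor is not of type $D$, because $D_s\mathbf 1=\mathbf 1$. If it has at most one factor, the assertion follows.

Otherwise it ends in $D_{s'}L_s$. Let $\pi$ be the $N$th row of the product with $L_s$ removed, and put $\ell=-\log s$. For $0\le u\le\ell$ define

$$\pi_u=\pi e^{u\mathcal L},\qquad \phi_u=e^{(\ell-u)\mathcal L}\mathbf 1,\qquad \psi_u=(\mathcal L-\mathcal D)\phi_u=(\mathcal B-2)\phi_u,\qquad \chi(u)=\pi_u\psi_u .$$

Replacing $(s',s)$ by $(s'e^{-\alpha},se^{-\beta})$ is admissible for small $\alpha,\beta$ with $\alpha+\beta\le0$. It changes the value to $\pi e^{\alpha\mathcal D}e^{\beta\mathcal L}L_s\mathbf 1$. The variations with $\alpha=-\beta$, and those with $\alpha=0$, $\beta\le0$, give respectively

$$\chi(0)=0,\qquad \chi(\ell)=\pi L_s\mathcal L\mathbf 1\ge0. \tag{6}$$

Suppose that $\chi(u)=0$. By Lemma 2 and the positivity of $\pi_u$, there is an index $j\in\{2,\dots,N\}$ such that $\psi_u(k)<0$ for $k<j$ and $\psi_u(k)\ge0$ for $k\ge j$. Let $\theta_k$ be the numbers of Lemma 3 for $\pi_u$. By (5) and $\chi(u)=0$,

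$$2\chi'(u)=2\pi_u(\mathcal L\mathcal B-\mathcal B\mathcal L)\phi_u\le\pi_u\mathcal B\psi_u=\sum_k\pi_u(k)\theta_k\psi_u(k)=\sum_k\pi_u(k)(\theta_k-\theta_j)\psi_u(k)<0 .$$

So $\chi$ has a negative derivative at each of its zeros. Since $\chi(0)=0$, it is negative on $(0,\ell]$. This contradicts (6). ∎

## 3. Mean Squared Error of the Estimator $a_N$

For $k\ge0$ and $0<\eta\le1$ put

$$U_\eta(k)=(1-\eta)^k+\frac1\eta\int_\eta^1(1-y)^k\,dy=(1-\eta)^k\Bigl(1+\frac{1-\eta}{(k+1)\eta}\Bigr).$$

**Lemma 4.** *We have*

$$\rho_N(t)\le c_N(h(t-))\quad\text{for }t\in J, \tag{7}$$

$$\mathsf E[Q(T)^2;T\le t]\le U_{h(t)}(N)\quad\text{if }h(t)>0. \tag{8}$$

*Proof.* Fix $t$ with $h(t)>0$ and a grid $0=t_0<\dots<t_n=t$. Round all lifetimes and censoring times in $[0,t]$ up to the grid.

The number at risk then passes through successive binomial thinnings. The first is a loss stage with retention probability $g(0)$. At each $t_i>0$ there is a death stage with parameter $p(t_i)/p(t_{i-1})$, followed by a loss stage with parameter $g(t_i)/g(t_{i-1})$. The product of all the parameters is $h(t)$.

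For each sample, a sufficiently fine grid preserves all order relations and ties. On $\{T\le t\}$, the value of $p$ at the rounded $T$ tends to $p(T)$ by right continuity. By bounded convergence, it suffices to bound the expectations in (8) and in (9) below for the rounded model.

*Proof of (7).* Follow the variable $NgP_N^2/(pY)$ through the stages, setting it to zero when no one remains. It starts at 1. Consider a stage with parameter $s$ that takes the number at risk from $k$ to $j\ge1$. A death stage multiplies the variable by $j/(ks)$, and a loss stage multiplies it by $ks/j$.

Multiplying these factors by $\mathsf P(K_{k,s}=j)$ gives exactly the entries of $D_s$ and $L_s$. By Theorem 2,

$$\frac{Ng(t)}{p(t)}\,\mathsf E\Bigl[\frac{P_N(t)^2}{Y(t+)};Y(t+)>0\Bigr]=(O_1\cdots O_{2n+1}\mathbf 1)(N)\le c_N(h(t)). \tag{9}$$

Passing to the original model and taking left limits gives (7).

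*Proof of (8).* For a sequence of stages whose parameters have product $\eta$, let $w(k)$ be the expectation in (8) when $k$ persons start. Put $w(0)=1$, so that $w(0)\le U_\eta(0)$. We prove $w\le U_\eta$ by adding stages at the front. For the empty sequence, $w=U_1$.

A loss stage replaces $w(k)$ by $\mathsf Ew(K_{k,s})$. The integral form of $U_\eta$ gives $\mathsf EU_\eta(K_{k,s})\le U_{s\eta}(k)$.

A death stage replaces $w(k)$, $k\ge1$, by $\mathsf E[(K_{k,s}/(ks))^2w(K_{k,s})]$. For $s=e^{-\ell}$ this is the action of the nonnegative matrix $e^{\ell\mathcal G}$, where

$$\mathcal Gw(k)=\frac{(k-1)^2}{k}\,w(k-1)-(k-2)\,w(k).$$

With $z=1-\eta$, differentiation gives

$$(\mathcal G+\eta\,\partial_\eta)U_\eta(k)=z^{k-1}\Bigl(\frac1k-2\eta-\frac{2z}{k+1}\Bigr)-\frac{(k-1)z^k}{k^2(k+1)\eta}\le0,$$

because $2\eta+2z/(k+1)\ge2/(k+1)\ge1/k$. So $e^{u\mathcal G}U_{s\eta e^u}$ is nonincreasing in $u\in[0,\ell]$. Hence $e^{\ell\mathcal G}U_\eta\le U_{s\eta}$, which completes the induction. ∎

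Define

$$v_N=\frac1N\int_Jc_N(h(t-))\,A(t)^2\,dV(t).$$

By Lemma 1, $v_N\le c_N\sigma^2/N\le1.296\,\sigma^2/N$. If $\sigma^2<\infty$, dominated convergence also gives $Nv_N\to\sigma^2$.

**Theorem 3.** *Let $S(x)>0$, $a<\infty$ and $\sigma^2<\infty$. Then for every $N\ge1$:*

1) $\|a_N-a\|\le\sqrt{v_N}+3\tau_N$;

2) $\mathsf E(a_N-a)_+^2\le v_N$;

3) *if $W$ is concentrated on $[0,t]$ and $h(t)>0$, then*

$$\mathsf E(a_N-a)^2\le c_N(h(t))\,\frac{\sigma^2}{N}+a^2(1-h(t))^N.$$

*Proof.* By (3) and (7), $\mathsf E\xi^2\le v_N$. By (4), $-a\le a_N-a\le\xi$. This proves 2) and shows that

$$(a_N-a)^2\le\xi^2+a^2I(R>0). \tag{10}$$

In case 3), $A$ vanishes after $t$. Hence $v_N\le c_N(h(t))\sigma^2/N$, and $R>0$ implies $T\le t$. So (10) gives 3).

To prove 1), let $J_0=\{t\ge0:h(t)\ge1/(N+1)\}$. This is an initial interval, possibly empty. Write $W=W'+W''$ for the restrictions of $W$ to $J_0$ and to its complement, and mark the corresponding quantities with primes. Then

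$$a_N-a=(\xi-R'')-R'.$$

For $t\in J_0$ we have $U_{h(t)}(N)\le2(1-h(t))^N$. So (8) gives

$$\|R'\|^2=\iint\mathsf E[Q(T)^2;T\le u\wedge t]\,\nu'(du)\,\nu'(dt)\le2(\tau_N')^2. \tag{11}$$

Outside $J_0$ we have $(1-h)^N>1/e$. Hence

$$(a'')^2\le e\,(\tau_N'')^2. \tag{12}$$

Let $\mathcal F$ be the $\sigma$-field generated by the observations during $J_0$, and put $Q_0=1+\int_{J_0}dQ$. For $t\in J_0$,

$$V(0,t]\le\frac1{g(t)}\Bigl(\frac1{p(t)}-1\Bigr)\le\frac{1-h(t)}{h(t)}\le N.$$

Therefore $\mathsf EQ_0^2\le1+c$, by (3) and (7).

The function $A'$ vanishes outside $J_0$, and $0\le A'\le A$. So $\xi'$ is $\mathcal F$-measurable and $\|\xi'\|\le\sqrt{v_N}$. Moreover, $A''=a''$ on $J_0$ and $0\le R''\le a''+\xi''$. The martingale property then gives

$$0\le\mathsf E[R''\mid\mathcal F]\le a''Q_0.$$

Applying (10) to $W''$, we obtain

$$\begin{aligned}\|\xi-R''\|^2&=\|\xi'\|^2+2\mathsf E\xi'\xi''-2\mathsf E\xi'R''+\|\xi''-R''\|^2\\&\le\|\xi\|^2+2a''\|\xi'\|\,\|Q_0\|+(a'')^2\le\bigl(\sqrt{v_N}+a''\sqrt{1+c}\bigr)^2 .\end{aligned}$$

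Combine this with (11) and (12). Since $(\tau_N')^2+(\tau_N'')^2\le\tau_N^2$, the Cauchy–Schwarz inequality gives

$$\|a_N-a\|\le\sqrt{v_N}+\sqrt{e(1+c)}\,\tau_N''+\sqrt2\,\tau_N'\le\sqrt{v_N}+\sqrt{2+e(1+c)}\;\tau_N .$$

Finally, $2+e(1+c)<9$. ∎

Taking for $W$ the unit mass at $t$ gives a bound for the Kaplan–Meier estimator $\hat p(t)=P_N(t)I(t<T)$ itself. For $h(t)>0$ and every $N$,

$$\mathsf E\bigl(\hat p(t)-p(t)\bigr)^2\le\frac{c_N(h(t))}{N}\,p(t)^2\,V(0,t]+p(t)^2(1-h(t))^N .$$

Here $p(t)^2V(0,t]$ is the asymptotic variance estimated by Greenwood's formula.

## 4. Sharpness of the Bound

Consider the annuity (1) with complete data, and put $s=S(x)$. Only the first loss stage has a parameter that can differ from 1, so $\rho_N\equiv Ns\,m_N(s)$. If someone survives age $x$, then $R=0$. Otherwise $R=a$ and $\xi=0$. By (3) and (4),

$$\mathsf Ea_N-a=-a(1-s)^N,\qquad \mathsf E(a_N-a)^2=s\,m_N(s)\,\sigma^2+a^2(1-s)^N. \tag{13}$$

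These are the classical conditioning formulas (cf. [2]), in which $s\sigma^2$ is the variance of the present value given $X>x$.

The value $9.58$ reported in [1] for $r=5$, $\delta=0.09531$ exceeds $e^{-\delta r}/\delta\approx6.51$, so the functional used there differs from (1). Formulas (13) hold for the survivors' average of any bounded present value, taken as zero when there are no survivors. They therefore cover that functional too.

**Theorem 4.** 1) *Fix $N\ge1$, $x>0$, $r\ge0$ and $\delta>0$. In the definition of $v_N$, replace $c_N(\cdot)$ by a function $\kappa:(0,1]\to[0,\infty)$. In Theorem 3, replace the coefficient 3 by any finite number. If assertion 1) or assertion 2) of Theorem 3 remains true for the annuity (1) in all complete-data models, then $\kappa(\eta)\ge c_N(\eta)$ for every $\eta\in(0,1]$.*

2) *Under the conditions of Theorem 3, $\|a_N-a\|\ge\tau_N-2\sqrt{v_N}$.*

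*Proof.* 1) Fix $\eta$ and choose $s\in[\eta,1]$ with $Ns\,m_N(s)=c_N(\eta)$. Let $S(x)=s$. Given $X>x$, let $X-x$ take the values

$$r+\varepsilon/2,\quad r+\varepsilon,\quad r+1\qquad\text{with probabilities}\qquad 1-\eta/s,\quad(1-\varepsilon)\eta/s,\quad\varepsilon\eta/s .$$

Then $\tau_N\le a\le2\varepsilon$, and $A(r+\varepsilon)$ has exact order $\varepsilon$ as $\varepsilon\to0$.

The measure $V$ has bounded mass at $r+\varepsilon/2$, where $h(t-)=s$. Its remaining mass is $(1-\varepsilon)/(\varepsilon\eta)$ at $r+\varepsilon$, where $h(t-)=\eta$. Consequently $\sigma^2$ has exact order $\varepsilon$, and

$$\int_J\kappa(h(t-))A^2\,dV=\kappa(\eta)\sigma^2+O(\varepsilon^2).$$

On the other hand, (13) and $a_N\ge0$ give

$$\mathsf E(a_N-a)^2\ge\frac{c_N(\eta)\sigma^2}{N},\qquad \mathsf E(a_N-a)_+^2\ge\frac{c_N(\eta)\sigma^2}{N}-a^2.$$

Since $\tau_N\le a=o(\sigma)$, letting $\varepsilon\to0$ in either assumed inequality gives $\kappa(\eta)\ge c_N(\eta)$.

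2) We use an argument of Birnbaum–Marshall type [14]. If $y<A(T)^2$, then the set $\{A^2>y\}$ contains $[0,T]$. Hence

$$A(T)^2(Q(T)-1)^2\le\int_0^\infty\Bigl(\int I(A^2>y)\,dQ\Bigr)^2dy .$$

By (3), the right side has expectation $\mathsf E\xi^2\le v_N$. Now apply the triangle inequality to

$$A(T)=\xi-(a_N-a)-(Q(T)-1)A(T).\qquad∎$$

Thus $c_N$ is the least constant factor for sample size $N$, and $c$ is the least one valid for all $N$. Part 2) shows that the error has the order of $\tau_N$ whenever $\tau_N$ is large compared with $\sqrt{v_N}$.

## 5. Example: de Moivre's Model

Let $X$ be uniform on $(0,\omega)$, and let $b=\omega-x>r$. For $0\le t<b$ take $g(t)=s(1-t/b)^\gamma$, where $0<s\le S(x)$ and $\gamma\ge0$. For $\gamma>0$ the censoring continues up to the limiting age.

In the variable $y=1-t/b$,

$$p=y,\qquad h=sy^{1+\gamma},\qquad dV=\frac{dy}{sy^{2+\gamma}},\qquad A\le\frac{by^2}2,$$

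and $A$ has exact order $y^2$ as $y\to0$. So $\sigma^2<\infty$ exactly when $\gamma<3$. Further,

$$\tau_N^2\le b^2\int_0^1y^3e^{-Nsy^{1+\gamma}}dy\le\frac{b^2}4\,\Gamma\Bigl(1+\frac4{1+\gamma}\Bigr)(Ns)^{-4/(1+\gamma)} .$$

This is $o(1/N)$ for all $\gamma<3$. Throughout the range of finite variance, Theorem 3 therefore gives an explicit MSE bound that holds for every $N$ and is asymptotic to $\sigma^2/N$.

## Conclusion

Under independent censoring with finite asymptotic variance, the principal term of the MSE becomes a bound for every sample size after two corrections. It is multiplied by $c_N<1.296$, and the tail term $3\tau_N$ is added to its square root. The factor $c_N$ and its refinement $c_N(h(t-))$ are the best possible. We do not claim that the coefficient 3 is optimal, and delayed entry and dependent censoring are not covered.
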